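# 直方体の影をランダムな例から推定する問題の計算困難性

Claude

*Autonomous unpublished manuscript*

**あらまし**　高次元の直方体を正射影して得られる図形（ゾノトープ）を、その内部の一様な点から推定する問題を扱う。格子問題の最悪時困難性を仮定すると、射影で失われる次元がわずかでも、多項式時間ではごく粗い近似さえ得られないことを示す。

**和文キーワード**　ゾノトープ、一様分布、LWE、誤り訂正符号

# On the Hardness of Detecting the Shadow of a Rectangle from Random Examples

**Abstract**

A rectangle of any dimension and orientation can be learned in polynomial time from uniformly random points. We prove that its *shadow* cannot, unless worst-case lattice problems are easy. This holds even for orthogonal projections from dimension $d+o(d)$ to dimension $d$, and even if the hypothesis may be any efficiently recognizable set with $\exp(d^{0.99})$ times the volume of the target. Polynomially many examples do determine the target, and an ellipsoid achieves the factor $\exp(O(d))$. We also prove an unconditional lower bound for statistical query algorithms.

**key words**　zonotope detecting problem, uniform distribution, learning with errors, error-correcting code

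## 1 Introduction

An unknown *rectangle* (a box with mutually orthogonal edges, in any orientation) in $\mathbb R^m$ is projected orthogonally onto $\mathbb R^d$. We receive uniformly random points of its *shadow* $C$, and we want to approximate $C$. Shadows are zonotopes, that is, sums of segments, and every zonotope is an affine image of a shadow.

The case $m=d$ is well understood. Kawase [Kaw92] showed that in the plane the smallest enclosing rectangle is a good hypothesis. Frieze, Jerrum and Kannan [Fri96] learned parallelepipeds in time polynomial in $d$ (see also [Ngu09], [Jia23]), and asked which other convex bodies can be learned. Simplices can [And13]. Arbitrary convex bodies need $2^{\Omega(\sqrt d)}$ examples [Goy09], but that bound does not apply to shadows, for which polynomially many examples suffice. Ducas and Nguyen [Duc12] recovered certain zonotopes heuristically, from non-uniform examples, to attack a signature scheme. We know of no earlier efficient algorithm or hardness result for uniform examples from general zonotopes.

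We show that no efficient algorithm exists under the standard learning with errors (LWE) assumption. Fix $0<\beta<\gamma<1$ and let $m\le d+d^\gamma$. Then no polynomial-time algorithm finds, even with inverse polynomial probability, a set $H$ with

$$\operatorname{vol}(H\cap C)\ge d^{-O(1)}\operatorname{vol}(C)\qquad\text{and}\qquad \operatorname{vol}(H)\le \exp(d^\beta)\operatorname{vol}(C).$$

The range $\beta<1$ is the largest possible, apart from its endpoint. By the slicing theorem [Kla25], a dilate of the covariance ellipsoid contains 99% of $C$ and has volume $\exp(O(d))\operatorname{vol}(C)$.

The proof adds a tiny secret zonotope to a large public one, so that the facets of the latter move by pseudorandom amounts. The difficulty is that examples near the meeting of several facets expose an entire low-dimensional projection of the secret summand. We choose its segments so that each such projection is determined, up to a very small error, by a *single* value of the pseudorandom function.

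Some ingredients have precedents. Codes were used to make local queries useless in [Awa13]. Cell boundaries are also the obstacle in the neural network lower bounds of [Dan21] and [Che22]. Cosines of LWE phases appear in [Son21], and amplification by products of bodies appears in [Goy09].

## 2 Preliminaries

We write $C$ for the target and $H$ for the hypothesis. As in [Kaw92], $H$ is *$\epsilon$-close* to $C$ if $\operatorname{vol}(H\oplus C)<\epsilon\operatorname{vol}(C)$, where $\oplus$ is the symmetric difference. The segment from $-g$ to $g$ is denoted by $[g]$. Sums of sets are Minkowski sums.

An algorithm is a *$(T,\rho)$-detector for $(d,m)$* if the following holds for every shadow $C\subset\mathbb R^d$ of a rectangle of dimension at most $m$. Given uniform examples from $C$, it runs in time $T$, and with probability at least $1/T$ it outputs $H$ with

$$\operatorname{vol}(H\cap C)\ge\operatorname{vol}(C)/T,\qquad \operatorname{vol}(H)\le\rho\operatorname{vol}(C).$$

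Here $H$ is any set given by a membership test running in time $T$. A $\frac12$-close hypothesis meets these conditions with $\rho=2$.

Algorithms read coordinates bit by bit. We describe our reduction with real numbers. All simulated points have bounded densities, so $T^{O(1)}$ bits of precision reproduce every probability below to within $2^{-T}$.

**Few examples suffice.** A point $x$ lies in a full-dimensional zonotope $x_0+\sum_{j\le m}[g_j]$ exactly when $|\det(g_J,x-x_0)|\le\sum_j|\det(g_J,g_j)|$ for all $(d-1)$-sets $J$. This is a Boolean combination of $2^{O(m)}$ polynomial inequalities of degree $d$ in $d(m+1)$ parameters. So the VC dimension is $O(dm^2)$ [Gol95]. By [Blu89], after $O(dm^2\epsilon^{-1}\log(2/\epsilon))$ examples, with high probability every enclosing zonotope with $m$ segments misses less than an $\epsilon/2$ fraction of $C$. The smallest one has volume at most $\operatorname{vol}(C)$, so it is $\epsilon$-close.

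**The assumption.** In the problem $\mathrm{LWE}(\kappa,q)$ we receive independent pairs $(a,b)\in\mathbb Z_q^\kappa\times\mathbb Z_q$ with $a$ uniform. We must decide, with probability $2/3$, between two cases:

- $b$ is uniform and independent of $a$;
- $b=\langle a,\sigma\rangle+e$, where $\sigma$ is a fixed unknown integer vector, $e$ is independent noise, and $e$ and all entries of $\sigma$ have absolute value at most $\kappa$.

GapSVP is the problem of approximating the length of a shortest nonzero vector of an arbitrary lattice.

**Fact 2.1** ([Reg09], with [App09] for short secrets). Let $q\ge\kappa^2$ be prime and $\tau,q\le2^{\sqrt\kappa}$. If $\mathrm{LWE}(\kappa,q)$ is solvable in time $\tau$, then GapSVP in dimension $\kappa$ is solvable within a factor $q\kappa^{O(1)}$ in quantum time $(\tau q)^{O(1)}$.

Classical reductions are given in [Bra13].

## 3 Reduction Algorithm

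We turn a detector $A$ into a test $A_1$ that tells functions with few Fourier coefficients from random labels. First we define the objects it uses.

**Parameters.** Let $n,k,S$ be positive integers, let $Q$ be twice an odd prime, and let $N\ge S(nQ)^{12k}$ be an integer. Put

$$L=nQ^2,\quad R=N^2,\quad \delta=N^{-2},\quad \eta=N^{-7},\quad \zeta=N^{-9},\quad \chi(u)=e^{2\pi \mathrm i u/Q}.$$

We identify $\mathbb Z_Q$ with $\{0,\dots,Q-1\}$ and take inner products over the integers. Thus $0\le\langle z,v\rangle\le L-1$ for $z,v\in\mathbb Z_Q^n$.

**Sources.** A *source* produces independent pairs $(z,y)$, with $z$ uniform in $\mathbb Z_Q^n$ and $y\in[-1,1]$. It is *sparse* if $|y-F(z)|\le N^{-k}$ always holds, for some unknown function $F:\mathbb Z_Q^n\to[-1,1]$ of the form

$$F(z)=\sum_{l=1}^S\alpha_l\,\chi(\langle s_l,z\rangle),\qquad \alpha_l\in\mathbb C,\ |\alpha_l|\le1 .$$

In the *null* source, $y$ is independent of $z$ and has a fixed distribution with variance at least $1/S$. We assume that the null source can be sampled.

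**The code.** For each of the two primes $p\mid Q$, choose $n$ vectors of $\mathbb F_p^r$ greedily so that any $6k$ of them are linearly independent. At most $(np)^{6k-1}$ vectors are forbidden at each step, so we may take $p^r\le(np)^{6k}$. Using them as the columns of two parity check matrices, we get a subgroup $\Lambda\subset\mathbb Z_Q^n$ with minimum Hamming distance greater than $6k$. Its index, which is the size of its dual $\Lambda^\perp$, is at most $(nQ)^{12k}$. For $v$ uniform in a coset $s+\Lambda^\perp$,

$$\mathbb E\,\chi(\langle \xi,v\rangle)=\chi(\langle \xi,s\rangle)\,\mathbf 1[\xi\in\Lambda].\tag{1}$$

At most one codeword lies within distance $3k$ of a word $z$. If there is one, we call it $c(z)$.

**The public zonotope.** In $\mathbb R^n\times\mathbb R$, let

$$Z_0=[(0,L)]+\sum_{i=1}^n\sum_{j=0}^{Q-1}[(e_i,-j)].$$

Then

$$Z_0=\{(x,t):x\in[-Q,Q]^n,\ -g(-x)\le t\le g(x)\},\qquad g(x)=L+\sum_i\varphi(x_i),$$

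where $\varphi$ is concave and has slope $-j$ on $[2j-Q,\,2j-Q+2]$. Since $|\varphi|\le Q^2/2$, we have $L/2\le g\le 3L/2$.

**The small zonotopes.** For an integer $j$ and a complex number $\alpha$ with $|\alpha|\le1$, define

$$\omega(j)=\max(0,1-j^2/R^2)^k,\qquad G_\alpha(j)=\omega(j)\operatorname{Re}(\alpha\chi(j)),$$

$$\lambda(\alpha,j)=2\{\omega(j-1)+2\omega(j)+\omega(j+1)\}+\{G_\alpha(j-1)-2G_\alpha(j)+G_\alpha(j+1)\}.$$

We have $0<\lambda\le12$ for $|j|\le R$, and $\lambda=0$ otherwise. A finite list $\mu$ of pairs $(v,\alpha)$ with $v\in\mathbb Z_Q^n$ defines the zonotope

$$W(\mu)=\frac{\eta}{|\mu|}\sum_{(v,\alpha)\in\mu}\ \sum_{|j|\le R}\lambda(\alpha,j)\,[(v,-j)].$$

It lies in $[-\delta,\delta]^{n+1}$, because $12\eta(2R+1)R\le\delta$. We use two kinds of lists.

- The *secret list* $\mu_F$ consists of all $(v,\alpha_l)$ with $1\le l\le S$ and $v\in s_l+\Lambda^\perp$. It has at most $N$ entries.
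- For $c\in\mathbb Z_Q^n$ and $y\in[-1,1]$, the *substitute list* $\mu_{c,y}$ consists of $\big(v,\frac yS\chi(-\langle c,v\rangle)\big)$ for all $v\in\mathbb Z_Q^n$. It is exponentially long, but it does not involve $F$.

**The target.** Let $Z_F=Z_0+W(\mu_F)$, a sum of at most $N^4$ segments. For integers $M\ge1$ and $d\ge M(n+1)$, the product

$$C'_F=(Z_F)^M\times[-1,1]^{d-M(n+1)}$$

is a sum of at most $d+MN^4$ segments. Each segment is a positive multiple of $[u]$, where $u$ is a coordinate vector or is $(e_i,-j)$ or $(v,-j)$ placed in one block.

Let $\Gamma$ be the sum of the matrices $uu^{\mathsf T}$, with multiplicity. By (1), any two coordinates of a uniform $v\in s_l+\Lambda^\perp$ are uniform and independent. So $\Gamma$ does not depend on $F$. The vectors $\Gamma^{-1/2}u$ are the columns of a matrix with orthonormal rows, which extends to an orthogonal matrix. Hence

$$C_F=\Gamma^{-1/2}C'_F$$

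is the shadow of a rectangle of dimension at most $d+MN^4$. The algorithm will imitate examples from $C_F$ without knowing it.

**Cells.** The half $t\ge0$ of $Z_F$ lies in $B=[-Q-\delta,Q+\delta]^n\times[0,2L]$. Cut $[-Q-\delta,Q+\delta]$ into $Q$ equal intervals, numbered from $0$. Let $z_i(x)$ be the number of the interval containing $x_i$, and let

$$I(x)=\{i:\ |x_i-(2j-Q)|\le\delta\text{ for some }0\le j\le Q\}.$$

If $i\notin I(x)$, then $[x_i-\delta,x_i+\delta]\subset[-Q,Q]$, and $\varphi$ has slope $-z_i(x)$ there. For a uniform point of $B$ conditioned on $z(x)$, the events $i\in I(x)$ are independent, and each has probability at most $2\delta$. Thus

$$\Pr\{|I(x)|>k\}\le(2n\delta)^{k+1}\le N^{-k-1}.\tag{2}$$

Given $z$ and $I$, let $\tilde z$ be $z$ with the entries in $I$ replaced by $0$. Define the linear map

$$\pi_{z,I}(w,w_0)=(w_I,\ w_0+\langle\tilde z,w\rangle).$$

**Lemma 3.1.** Let $(x,t)\in B$, $z=z(x)$, $I=I(x)$, and $W\subset[-\delta,\delta]^{n+1}$. Let $P$ be the convex set of all $(x'_I,t')$ such that $x'\in[-Q,Q]^n$ agrees with $x$ outside $I$ and $t'\le g(x')$. Then

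$$(x,t)\in Z_0+W\iff(x_I,t)\in P+\pi_{z,I}(W).$$

*Proof.* For $(w,w_0)\in W$, consider the conditions for $(x-w,t-w_0)\in Z_0$. The lower bound on the height holds since $t-w_0\ge-\delta$. For $i\notin I$, we have $|x_i-w_i|\le Q$ and $\varphi(x_i-w_i)=\varphi(x_i)+z_iw_i$. The remaining conditions say exactly that $(x_I,t)-\pi_{z,I}(w,w_0)\in P$. □

The algorithm is as follows.

**procedure** Trial(source);
**begin**
  choose $z\in\mathbb Z_Q^n$ uniformly;
  **if** $c(z)$ exists **then**
    draw pairs $(c,y)$ from the source until $c\in\Lambda$, and set $z\leftarrow z-c(z)+c$
  **else** $(c,y)\leftarrow(0,0)$;
  choose $(x,t)\in B$ uniformly subject to $z(x)=z$;
  accept $(x,t)$ if $|I(x)|\le k$ and $(x,t)\in Z_0+W(\mu_{c,y})$
**end.**

**procedure** Example(source);
**begin**
  repeat Trial until $M$ points are accepted, and multiply each by an independent random sign;
  concatenate them and a uniform point of $[-1,1]^{d-M(n+1)}$;
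  return this vector multiplied by $\Gamma^{-1/2}$
**end.**

**algorithm** $A_1$(source);
**begin**
  estimate the acceptance probabilities of Trial(source) and Trial(null)
    to within $\zeta/16$, with total failure probability at most $T^{-3}$;
  **if** the estimates differ by more than $\zeta/8$ **then** halt("sparse");
  run $A$ for at most $T$ steps on $T$ outputs of Example(source), obtaining $H$;
  draw one more output $X$ of Example(source), and $4T^2$ outputs of Example(null);
  **if** $H$ contains $X$ and none of the null outputs **then** halt("sparse") **else** halt("null")
**end.**

A missing hypothesis is treated as the empty set, and membership tests are cut off after $T$ steps.

In Trial, the final $z$ is uniform, so $(x,t)$ is uniform in $B$. When $c(z)$ exists it equals $c$, and $y$ is conditionally independent of $(x,t)$ given $c$. Every point with $x\in[-Q,Q]^n$, $t\le L/2$ and $|I(x)|\le k$ is accepted. So the acceptance probability is at least $1/5$ for every source.

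**Lemma 3.2.** If $N,d\le T$, then $A_1$ runs in expected time $T^{O(1)}$.

*Proof.* Finding $c(z)$ by exhaustive search and waiting for $c\in\Lambda$ take expected time $N^{O(1)}$. Only the membership test in Trial needs comment. Collecting segments with the same image gives

$$\pi_{z,I}(W(\mu))=\sum_{a\in\mathbb Z_Q^I}\ \sum_{|u|\le 2R}\mathrm{wt}_\mu(a,u)\,[(a,u)],$$

$$\mathrm{wt}_\mu(a,u)=\eta\,\mathbb E_\mu\big\{\mathbf 1[v_I=a]\,\lambda(\alpha,\langle\tilde z,v\rangle-u)\big\},\tag{3}$$

where $\mathbb E_\mu$ is the average over the list. For $\mu_{c,y}$, these weights are determined by the joint distribution of $v_I$, $\langle\tilde z,v\rangle$ and $\langle c,v\rangle$ for uniform $v$. Dynamic programming over the coordinates computes that distribution in time $N^{O(1)}$. By Lemma 3.1, the test is then a linear program of size $N^{O(1)}$. □

## 4 Analysis of Algorithm

Our main result is the following.

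**Theorem 4.1.** Fix $0<\beta<\gamma<1$. Suppose that some algorithm is a $(T(d),\exp(d^\beta))$-detector for $(d,d+d^\gamma)$ for all large $d$.

(a) If $T$ is a polynomial, then $\mathrm{LWE}(\kappa,q)$ is solvable in polynomial time for a polynomially bounded prime $q\ge\kappa^2$. Hence GapSVP is solvable within a polynomial factor in quantum polynomial time.

(b) For every $0<\theta<1/2$ there is $c_0>0$ with the following property. If $T(d)\le d^{c_0\sqrt{\log d/\log\log d}}$, then GapSVP is solvable within a factor $2^{\kappa^\theta}$ in quantum time $2^{\kappa^\theta}$.

(c) If $T$ is a polynomial, then Boolean functions depending on $r$ out of $n$ variables are learnable from uniform examples in time $\operatorname{poly}(n,2^r)$.

Part (c) gives evidence independent of lattices, since its conclusion would solve the junta problem [Mos04].

A *statistical query* [Kea98] of tolerance $\tau$ returns the mean over $C$ of a chosen $[-1,1]$-valued function, with an arbitrary error of at most $\tau$. For algorithms using only such queries, no assumption is needed.

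**Theorem 4.2.** There is $c_1>0$ such that the following holds for infinitely many $d$, with $D=d^{c_1\log d/\log\log d}$. No algorithm making $D$ statistical queries of tolerance $1/D$ finds a $(1/d)$-close hypothesis with probability $1/2$ for every shadow of a rectangle of dimension at most $d+\sqrt d$.

The proof has three steps. In step (1), a sparse source is shown to yield almost uniform examples from $C_F$. In step (2), null examples are shown to avoid every set of moderate volume. In step (3), we construct sparse sources.

### 4.1 Analysis: step (1)

Put $\varepsilon=N^{-k-2}$. The key lemma says that the secret and substitute zonotopes have almost the same projection.

**Lemma 4.3.** Let $z\in\mathbb Z_Q^n$ and $|I|\le k$. If $c(z)$ exists, let $c=c(z)$ and let $y\in[-1,1]$ satisfy $|y-F(c)|\le N^{-k}$. Otherwise let $(c,y)=(0,0)$. Then there is a convex set $Y$ such that both $\pi_{z,I}(W(\mu_F))$ and $\pi_{z,I}(W(\mu_{c,y}))$ contain $Y$ and are contained in $Y+[-\varepsilon,\varepsilon]^{|I|+1}$.

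*Proof.* We compare the weights (3). First assume that $y=F(c)$ exactly when $c(z)$ exists.

Call $f:\mathbb Z_Q^n\to\mathbb C$ *local* if it is a sum of functions, each depending only on the coordinates in $I$ and at most $2k$ others. We claim that, for local $f$, the two averages

$$\mathbb E_\mu f(v)\qquad\text{and}\qquad \mathbb E_\mu\{\alpha\,\chi(\langle\tilde z,v\rangle)f(v)\}\tag{4}$$

do not change when $\mu_F$ is replaced by $\mu_{c,y}$.

It suffices to take $f(v)=\chi(\langle\xi,v\rangle)$, where $\xi$ is supported on $I$ and at most $2k$ other coordinates. Since $\xi$ has weight at most $3k$, the first average is $\mathbf 1[\xi=0]$ for both lists, by (1). The second average is

$$\tfrac1SF(\tilde z+\xi)\,\mathbf 1[\tilde z+\xi\in\Lambda]\quad\text{for }\mu_F,\qquad\quad \tfrac yS\,\mathbf 1[\tilde z+\xi=c]\quad\text{for }\mu_{c,y}.$$

The word $\tilde z+\xi$ differs from $z$ in at most $3k$ places. So it is a codeword only if $c(z)$ exists and equals it. This proves the claim.

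Suppose $|u|\le R-L$. Then every argument of $\omega$ in (3) lies in $[-R,R]$, where $\omega$ is a polynomial of degree $2k$. The expression averaged in (3) therefore has the form

$$f_0(v)+\operatorname{Re}\{\alpha\,\chi(\langle\tilde z,v\rangle)f_1(v)\}$$

with $f_0$ and $f_1$ local. By the claim, the two weights of $(a,u)$ are equal.

Suppose $|u|>R-L$. Then every argument of $\omega$ has absolute value greater than $R-2L$, and there $\omega\le(4L/R)^k\le N^{-k}$. So for either list, the total weight of all such $(a,u)$ is at most $12\eta(2R+1)N^{-k}$.

Finally, changing $y$ by at most $N^{-k}$ changes each $\lambda(\alpha,j)$ by at most $4N^{-k}$. Altogether,

$$\sum_{a,u}\big|\mathrm{wt}_{\mu_F}(a,u)-\mathrm{wt}_{\mu_{c,y}}(a,u)\big|\le28\eta(2R+1)N^{-k}.$$

Let $Y$ be the zonotope that gives each $[(a,u)]$ the smaller of its two weights. The entries of $(a,u)$ are at most $2R$ in absolute value, and $2R\cdot28\eta(2R+1)N^{-k}\le\varepsilon$. The lemma follows. □

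**Lemma 4.4.** For a sparse source, the events "Trial accepts $(x,t)$" and "$(x,t)\in Z_F$" differ with probability at most $N^{-k}$. Consequently, the output of Example is within total variation distance $5MN^{-k}$ of the uniform distribution on $C_F$.

*Proof.* By conditional independence, we may draw a label for every codeword in advance and fix these labels. Lemma 4.3 then gives one set $Y$ for each pair $(z,I)$ with $|I|\le k$.

Suppose that the events differ and $|I(x)|\le k$. By Lemma 3.1, $(x_I,t)$ lies in $P+Y+[-\varepsilon,\varepsilon]^{|I|+1}$ but not in $P+Y$. Add the segments of this cube to $P+Y$ one at a time, in the order of the coordinates. Let $E_i$ be the set of points of $B$ that enter when the segment along coordinate $i$ is added.

Consider a line parallel to the $x_i$-axis. Its points with $i\in I(x)$ share the same $I$ and the same $P$, and $z$ takes at most $Q$ values on them. Adding a segment of length $2\varepsilon$ to a convex set lengthens each parallel chord by at most $2\varepsilon$. So $E_i$ meets the line in length at most $2\varepsilon Q$, and $\Pr(E_i)\le\varepsilon$. The same bound holds for the $t$-axis, along which $z$, $I$ and $P$ are constant.

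With (2), the total probability is at most $(n+1)\varepsilon+N^{-k-1}\le N^{-k}$.

Acceptance has probability at least $1/5$, so an accepted point is within distance $5N^{-k}$ of uniform on $Z_F\cap B$. Since $Z_F=-Z_F$, a random sign turns that distribution into the uniform one on $Z_F$. Summing over the $M$ blocks completes the proof. □

### 4.2 Analysis: step (2)

Let $\psi(x,t)$ be the probability that Trial(null) accepts, given that it has chosen $(x,t)$. Expectations below are over a uniform point of $B$. Put

$$V_0=\mathbb E\psi,\qquad V_F=\operatorname{vol}(Z_F\cap B)/\operatorname{vol}(B).$$

**Lemma 4.5.** $\mathbb E\psi^2\le V_0-\zeta$.

*Proof.* Consider the points $x$ with $I(x)=\emptyset$ and $z=z(x)\in\Lambda$. They have probability at least $1/(2|\Lambda^\perp|)$. For them $c=\tilde z=z$, and by Lemma 3.1 the trial accepts exactly when

$$t\le g(x)+\eta\,\mathbb E_{\mu_{z,y}}\sum_j\lambda(\alpha,j)\,|\langle z,v\rangle-j|.\tag{5}$$

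For every integer $u$, summation by parts gives

$$\sum_j\{G_\alpha(j-1)-2G_\alpha(j)+G_\alpha(j+1)\}\,|u-j|=2G_\alpha(u).$$

In the list $\mu_{z,y}$ we have $G_\alpha(\langle z,v\rangle)=\omega(\langle z,v\rangle)\,y/S$, and $\omega(\langle z,v\rangle)\ge1/2$. So the right side of (5) is an affine function of $y$ with slope at least $\eta/S$. Its values lie in $(0,2L)$.

Let $y,y'$ be independent null labels. Since $|y-y'|\le2$,

$$\int_0^{2L}\psi(1-\psi)\,dt\ \ge\ \frac\eta S\cdot\frac{\mathbb E|y-y'|}2\ \ge\ \frac\eta S\cdot\frac{\operatorname{Var}y}2\ \ge\ \frac{\eta}{2S^2}.$$

Therefore $\mathbb E\psi(1-\psi)\ge\eta/(8|\Lambda^\perp|S^2L)\ge\eta/N^2=\zeta$. □

**Lemma 4.6.** Suppose that $V_F\le V_0+\zeta/2$. Then for every measurable $H$,

$$\Pr\{\text{Example(null)}\in H\}^2\le\frac{\operatorname{vol}(H)}{\operatorname{vol}(C_F)}\Big(1-\frac\zeta2\Big)^M.$$

*Proof.* Let $f$ be the density of Example(null). By the Cauchy–Schwarz inequality, the left side is at most $\operatorname{vol}(H)\int f^2$. The quantity $\operatorname{vol}(C_F)\int f^2$ is invariant under linear maps, and it is a product over the factors of $C'_F$. The cube contributes $1$. Each block contributes

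$$\frac{V_F\,\mathbb E\psi^2}{V_0^2}\le\frac{(V_0+\zeta/2)(V_0-\zeta)}{V_0^2}\le1-\frac\zeta2.\qquad\square$$

Steps (1) and (2) combine as follows.

**Lemma 4.7.** Suppose that $M\ge N^{10}$ and $M(n+1)\le d\le T\le N^{k/6}$. Let $A$ be a $(T,e^{M\zeta/4})$-detector for $(d,d+MN^4)$. Then sparse sources can be told from the null source with probability $2/3$ in time $T^{O(1)}$.

*Proof.* Run $A_1$ on the null source. The first test says "sparse" with probability at most $T^{-3}$. If $H$ has null probability $p$, the second does so with probability $p(1-p)^{4T^2}\le1/(4T^2)$. The total is at most $0.3\,T^{-2}$.

Now take a sparse source, and let $V$ be its acceptance probability. If $|V-V_0|>\zeta/4$, the first test says "sparse" with probability at least $1-T^{-3}$.

Otherwise $V_F\le V+N^{-k}\le V_0+\zeta/2$, by Lemma 4.4. By Lemma 4.6, every $H$ with $\operatorname{vol}(H)\le e^{M\zeta/4}\operatorname{vol}(C_F)$ has null probability at most

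$$e^{-M\zeta/8}\le e^{-N/8}\le N^{-k}\le T^{-6}.$$

If the $T+1$ outputs of Example(source) were exactly uniform in $C_F$, the second test would say "sparse" with probability at least $T^{-2}(1-4T^{-4})$. By Lemma 4.4, the actual outputs reduce this by at most $5(T+1)MN^{-k}\le10T^{-4}$.

In both cases the answer is "sparse" with probability at least $0.9\,T^{-2}$. So $O(T^2)$ repetitions of $A_1$ separate sparse from null with probability $0.9$. By Lemma 3.2 and Markov's inequality, we may stop after $T^{O(1)}$ steps. □

### 4.3 Analysis: step (3)

The modulus $q$ must exceed the running time of the detector, so we cannot simply take $Q=q$. Instead we split the LWE phase into a coarse part modulo $Q$ and a small remainder, and expand in the remainder.

**Lemma 4.8.** Let $\kappa$ be large, $2\le k\le\kappa^{1/4}$, and $\kappa^{310k^3}\le q\le2\kappa^{310k^3}$. There are admissible parameters $n,Q,S$ with $N=\kappa^{300k^2}$, and a randomized map on pairs computable in time $N^{O(1)}$, that turns the noisy linear case of $\mathrm{LWE}(\kappa,q)$ into a sparse source and the uniform case into a null source.

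*Proof.* Let $K=40k^2$, $n=\kappa+\kappa^2$ and $S=\kappa^{3K}$. Choose $Q$, twice a prime, between $\kappa^{10k}$ and $2\kappa^{10k}$. Then $S(nQ)^{12k}\le\kappa^{120k^2+168k^2}\le N$.

Given $(a,b)$, add to $a$ a uniform point of $[0,1)^\kappa$ and divide by $q$. The result $a'$ is uniform in $[0,1)^\kappa$. Write

$$Qa'_i=u_i+\sum_{j=1}^{\kappa}2^{-j}\,\bar w_{ij}+r_i,\qquad u_i\in\mathbb Z_Q,\quad \bar w_{ij}\in\{0,1\},\quad 0\le r_i<2^{-\kappa}.$$

Let $w_{ij}$ be a uniform element of $\mathbb Z_Q$ with parity $\bar w_{ij}$. Output

$$z=(u,w),\qquad y=\tfrac12\cos(2\pi b/q).$$

The word $z$ is uniform. In the uniform case, $y$ is independent of $z$ and has variance $1/8$.

In the noisy linear case, define

$$\ell(w)=\frac1Q\sum_{i,j}\sigma_i2^{-j}\,\frac{1-(-1)^{w_{ij}}}2,\qquad F(z)=\frac12\operatorname{Re}\Big\{\chi(\langle\sigma,u\rangle)\sum_{r<K}\frac{(2\pi\mathrm i\,\ell(w))^r}{r!}\Big\}.$$

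Since $Q$ is even, each $(-1)^{w_{ij}}$ is a character. So $F$ is a combination of at most $2(\kappa^2+1)^K\le S$ characters.

We have $|\ell|\le\kappa^2/Q$. By Taylor's theorem, $F$ is within $(7\kappa^2/Q)^K$ of $\frac12\cos2\pi(\langle\sigma,u\rangle/Q+\ell)$. In particular $|F|\le1$, so all its Fourier coefficients have modulus at most $1$.

Modulo $1$, the number $\langle\sigma,a'\rangle$ is within $2\kappa^2/q$ of $b/q$, and within $\kappa^22^{-\kappa}$ of $\langle\sigma,u\rangle/Q+\ell$. Hence

$$|y-F(z)|\le(7\kappa^2/Q)^K+7\kappa^2(1/q+2^{-\kappa})\le\kappa^{-300k^3}=N^{-k}.\qquad\square$$

*Proof of Theorem 4.1.* Let $h=\lceil15/(\gamma-\beta)\rceil$. Given $N$, put $d=N^h$ and $M=\lfloor d^\gamma/N^4\rfloor$. Then

$$M\ge d^\beta N^{10},\qquad M(n+1)\le MN^4\le d^\gamma,\qquad e^{M\zeta/4}\ge\exp(d^\beta).$$

So Lemma 4.7 applies with $T=\lfloor N^{k/6}\rfloor$, provided that

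$$\max(d,T(d))\le d^{\,k/(6h)}.\tag{6}$$

(a) A large constant $k$ satisfies (6). Take a prime $q$ in the range of Lemma 4.8. Lemmas 4.7 and 4.8 solve $\mathrm{LWE}(\kappa,q)$ in time $N^{O(k)}=\kappa^{O(k^3)}$. Now apply Fact 2.1.

(b) Take $k=\lfloor\kappa^{\theta/4}\rfloor$. Then $\log d=\Theta(k^2\log\kappa)$, so $k=\Theta(\sqrt{\log d/\log\log d})$, and (6) holds if $c_0$ is small. Both $q$ and the running time are $\kappa^{O(k^3)}=2^{o(\kappa^\theta)}$. Apply Fact 2.1 again.

(c) Let $f:\{0,1\}^n\to\{\pm1\}$ be nonconstant and depend on at most $r$ variables. Take $Q=6$, $S=2^r$ and $N=2^r(6n)^{12k}$, with $k$ as in (a). Lifting each input bit to a random element of $\mathbb Z_6$ of the same parity gives a sparse source. The label has variance at least $2^{-r}$, so pairing labels with fresh inputs gives a null source.

Let $p_i$ be the probability that the test of Lemma 4.7 says "sparse" when the first $i$ bits of every input are replaced by fresh bits. Then $p_0-p_n\ge1/3$, while $p_i=p_{i-1}$ whenever variable $i$ is irrelevant. Estimating all $p_i$ therefore finds a relevant variable in time $\operatorname{poly}(n,2^r)$. As in [Mos04], we fix that variable in both ways and recurse until the function is constant. This costs a further factor $2^{O(r)}$. □

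*Proof of Theorem 4.2.* For large $k$, take

$$n=k^3,\quad Q=6,\quad S=M=1,\quad N=(6n)^{12k},\quad d=N^{10}.$$

Then $N^4\le\sqrt d$ and $N^k=d^{\Theta(\log d/\log\log d)}$. Let $F$ be a uniformly random one of the $2^n$ functions $(-1)^{\langle\sigma,z\rangle}$, and let the null labels be uniform signs.

Fix the coins of an algorithm making at most $N^k$ queries. Answer each query by its mean under Example(null). The queries and the output $H$ then do not depend on $F$. Add the constant $1$ and the indicator of $H$ to the list of queries.

For a query $f$, run one trial, and record the value of $f$ on the resulting example, or $0$ if the trial rejects. With labels given by $F$, the expected record has the form

$$\mathbb E_{c\in\Lambda}\{f_0(c)+F(c)f_1(c)\},\qquad |f_1|\le1,$$

where $f_0$ and $f_1$ do not depend on $F$. With null labels it is $\mathbb E_{c\in\Lambda}f_0(c)$. By Parseval's identity, the squares of the differences, summed over all $F$, total at most $|\Lambda^\perp|\le N$. So, except for at most $N^{3k+2}=o(2^n)$ choices of $F$, the difference is at most $N^{-k}$ for every query in the list.

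Take a nonexceptional $F$. By Lemma 4.4, $|V_F-V_0|\le2N^{-k}$. Since $V_0\ge1/5$, every answer is within $20N^{-k}$ of the true mean over $C_F$. The answers are thus legal if $c_1$ is small.

If $H$ were $(1/d)$-close to $C_F$, its null probability would be at least $1-2/d$. Lemma 4.6 would then give

$$(1-2/d)^2\le(1+1/d)(1-\zeta/2).$$

This is false, because $\zeta=N/d$. So the algorithm succeeds with probability $o(1)$. □

## 5 Conclusion

Rectangles can be detected efficiently in every dimension, but this does not survive the loss of $d^\gamma$ dimensions by projection, for any $\gamma>0$, unless worst-case lattice problems are easy. For shadows with $m=d+o(d)$, polynomially many examples allow the volume ratio $1+\epsilon$. Under the same assumption, the best ratio attainable in polynomial time is

$$\operatorname{vol}(H)/\operatorname{vol}(C)=\exp\big(d^{\,1-o(1)}\big).$$

Our lower bounds on time are superpolynomial but not exponential, and we do not know whether a quasi-polynomial algorithm exists. Our targets also have exponentially many facets, so the results do not address the question of [Goy09] about polytopes with few facets.

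## References

[And13] J. Anderson, N. Goyal, and L. Rademacher, Efficient learning of simplices, *Proc. COLT* (2013).

[App09] B. Applebaum, D. Cash, C. Peikert, and A. Sahai, Fast cryptographic primitives and circular-secure encryption based on hard learning problems, *Proc. CRYPTO* (2009).

[Awa13] P. Awasthi, V. Feldman, and V. Kanade, Learning using local membership queries, *Proc. COLT* (2013).

[Blu89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* 36 (1989) 929–965.

[Bra13] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé, Classical hardness of learning with errors, *Proc. STOC* (2013).

[Che22] S. Chen, A. Gollakota, A. Klivans, and R. Meka, Hardness of noise-free learning for two-hidden-layer neural networks, *Proc. NeurIPS* (2022).

[Dan21] A. Daniely and G. Vardi, From local pseudorandom generators to hardness of learning, *Proc. COLT* (2021).

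[Duc12] L. Ducas and P.Q. Nguyen, Learning a zonotope and more: cryptanalysis of NTRUSign countermeasures, *Proc. ASIACRYPT* (2012).

[Fri96] A. Frieze, M. Jerrum, and R. Kannan, Learning linear transformations, *Proc. FOCS* (1996).

[Gol95] P. Goldberg and M. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning* 18 (1995) 131–148.

[Goy09] N. Goyal and L. Rademacher, Learning convex bodies is hard, *Proc. COLT* (2009).

[Jia23] H. Jia, P.K. Kothari, and S.S. Vempala, Beyond moments: robustly learning affine transformations with asymptotically optimal error, *Proc. FOCS* (2023).

[Kaw92] S. Kawase, On the detection of a rectangle from a given set of examples, *IPSJ SIG Notes, Algorithms* 30-8 (1992).

[Kea98] M. Kearns, Efficient noise-tolerant learning from statistical queries, *J. ACM* 45 (1998) 983–1006.

[Kla25] B. Klartag and J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, *Geom. Funct. Anal.* 35 (2025).

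[Mos04] E. Mossel, R. O'Donnell, and R.A. Servedio, Learning functions of $k$ relevant variables, *J. Comput. System Sci.* 69 (2004) 421–434.

[Ngu09] P.Q. Nguyen and O. Regev, Learning a parallelepiped: cryptanalysis of GGH and NTRU signatures, *J. Cryptology* 22 (2009) 139–160.

[Reg09] O. Regev, On lattices, learning with errors, random linear codes, and cryptography, *J. ACM* 56(6) (2009).

[Son21] M.J. Song, I. Zadik, and J. Bruna, On the cryptographic hardness of learning single periodic neurons, *Proc. NeurIPS* (2021).
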